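\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{\mathbf{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Mean-Field Approximation at All Temperatures:\\ Local Fields, Random Fields, and Ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Koehler and Mossel bounded the KL error of the mean-field approximation to an Ising model in terms of the number of spins $n$ and the Frobenius norm $\|J\|_F$ of the interaction matrix. Any bound in these two parameters becomes trivial at low temperature. We prove that for every Ising model the error is $O(\cK\log(1+\cN/\cK))$, where $\cK\le\|J\|_F^2$ and $\cN\le n$ discount spins that have small variance or feel a strong local field. This implies their bound, as well as the later bounds of Jain, Koehler and Risteski and of Augeri.

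The new inequality gives error bounds that do not depend on the temperature. If $J$ is arbitrary and the external fields are independent with densities at most $\rho$, then at every temperature the expected error is $O(K\log(1+n/K))$ with $K=\rho^2\|J\|_F^2$. For dense models this is $O(\log n)$. For the ferromagnet on any graph, with any nonnegative fields, the same bound holds at every temperature with $K=\sum_v 1/(1+\deg v)$. Both results are tight up to constant factors, including the logarithm. The first extends to higher order Markov random fields.
\end{abstract}

\section{Introduction}

Let $J$ be a real symmetric $n\times n$ matrix with zero diagonal, and let $h\in\R^n$. The \emph{Ising model} $(J,h)$ is the distribution on $\{\pm1\}^n$ given by
\[ P[X=x]=\frac1Z\exp f(x),\qquad f(x):=x^TJx+h^Tx. \]
Its \emph{free energy} is $\F:=\log Z$. By the Gibbs variational principle, $\F$ is the maximum of $\E_\mu f+H(\mu)$ over all distributions $\mu$, and the maximum is attained at $P$. The \emph{mean-field approximation} maximizes over product distributions only:
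\[ \F^*:=\max_{x\in[-1,1]^n}\Big[f(x)+\sum_i H\Big(\frac{1+x_i}{2}\Big)\Big]. \]
The error $\F-\F^*$ is the least value of $\KL(\nu\|P)$ over product distributions $\nu$, and it always lies in $[0,n\log 2]$. The main theorem of Jain, Koehler and Mossel \cite{JKM} states, for $h=0$, that
\begin{equation}\label{eq:jkm}
\F-\F^*\le 200\,n^{2/3}\|J\|_F^{2/3}\log^{1/3}(n\|J\|_F+e).
\end{equation}
Jain, Koehler and Risteski \cite{JKR} removed the logarithm, and Augeri \cite{Augeri} improved the bound to $O(\sqrt n\,\|J\|_F)$.

At inverse temperature $\beta$ the model is $(\beta J,\beta h)$, so all of these bounds grow with $\beta$ until they exceed $n\log 2$. No bound that sees only $n$ and $\|\beta J\|_F$ can stay sublinear (Example~\ref{ex:dense}). Yet in many models most spins freeze as $\beta$ grows, and frozen spins are described well by a product distribution. We prove a general inequality that takes this into account, and show that in two large classes of models the freezing fully compensates for the growth of the interactions.

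\subsection{Structural results}

Let $X\sim P$, and write $m_i:=\E X_i$ and $s_i:=\sqrt{1-m_i^2}$ for the mean and standard deviation of spin $i$. The \emph{local field} at $i$ is $\ell_i(x):=h_i+2\sum_jJ_{ij}x_j$. Let $x^{\oplus j}$ be $x$ with spin $j$ flipped, and put
\[ \lambda_{ij}(x):=\min\{|\ell_i(x)|,\ |\ell_i(x^{\oplus j})|\}. \]

\begin{defn}
The \emph{effective squared Frobenius norm} and the \emph{effective number of spins} of the model are $\cK:=\sum_i\kappa_i$ and $\cN:=\sum_i s_i$, where
\[ \kappa_i:=\sum_j J_{ij}^2\;\E\left[\frac{(X_j-m_j)^2}{1+\lambda_{ij}(X)^2}\right]. \]
\end{defn}

Thus the entry $J_{ij}$ counts only to the extent that spin $j$ deviates from its mean while the field at $i$ is weak. Throughout, $\Psi(a,b):=a\log(1+b/a)$, with $\Psi(0,b):=0$.

\begin{theorem}\label{thm:main}
For every Ising model $(J,h)$, with $k_i:=\min\{\kappa_i,s_i^2\}$,
\[ \F-\F^*\ \le\ 400\sum_i k_i\log\frac{e}{k_i}\ \le\ 1200\,\cK\log\Big(1+\frac{\cN}{\cK}\Big). \]
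\end{theorem}

We always have $\cK\le\|J\|_F^2$ and $\cN\le n$, and therefore
\begin{equation}\label{eq:crude}
\Psi(\cK,\cN)\le\Psi(\|J\|_F^2,n)\le\min\big\{\sqrt n\,\|J\|_F,\ n^{2/3}\|J\|_F^{2/3}\big\}.
\end{equation}
So, up to constants, Theorem~\ref{thm:main} implies \eqref{eq:jkm} and its improvements in \cite{JKR,Augeri}. Our interest is in how much the first inequality in \eqref{eq:crude} gives away. The next theorem shows that noise in the external field stops the error bound from growing with $\beta$, whatever the matrix $J$ is. We write $\E_h$ for expectation over the field.

\begin{theorem}\label{thm:random}
Let $J$ be arbitrary, and let $h_1,\dots,h_n$ be independent with densities bounded by $\rho$. Then, for an absolute constant $C$,
\[ \E_h[\F-\F^*]\le C\,\Psi\big(\rho^2\|J\|_F^2,\ \rho n\big). \]
Moreover, if $\F_\beta$ and $\F^*_\beta$ refer to the model $(\beta J,\beta h)$, then
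\[ \sup_{\beta>0}\ \E_h[\F_\beta-\F^*_\beta]\le C\rho^2\|J\|_F^2\,\log\Big(1+\frac{n}{\rho^2\|J\|_F^2}\Big). \]
\end{theorem}

The left side is the KL error itself; it has not been divided by $\beta$. The fields need not be centered or identically distributed, so this is a smoothed analysis in the sense of Spielman and Teng \cite{ST}. For ferromagnets with fields of one sign, no noise is needed.

\begin{theorem}\label{thm:ferro}
Suppose that $J\ne0$ and that all entries of $J$ and $h$ are nonnegative. Let
\[ d_i:=\frac{\sum_jJ_{ij}}{\max_{k,l}J_{kl}},\qquad R:=\sum_i\frac1{1+d_i}. \]
Then $\F-\F^*\le CR\log(1+n/R)$ for an absolute constant $C$.
\end{theorem}

The number $R$ does not change when $J$ is multiplied by $\beta$. If $J$ is a multiple of the adjacency matrix of a graph, then $d_i$ is the degree of $i$. Both theorems are sharp, the first jointly in its three parameters.

\begin{theorem}\label{thm:lower}
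There are absolute constants $c,C_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $0<\rho\le1$, $n\ge C_0/\rho$ and $F\ge1/\rho$. There are a matrix $J$ with $\|J\|_F\le F$ and i.i.d.\ fields with density at most $\rho$ such that $\E_h[\F-\F^*]\ge c\,\Psi(\rho^2F^2,\rho n)$.
\item[(b)] On a disjoint union of cliques of size $k\ge C_0$, the zero-field ferromagnet satisfies $\F-\F^*\ge cR\log(1+n/R)$ at some temperature.
\end{enumerate}
\end{theorem}

Finally, consider an \emph{order $r$ Markov random field}, given by
\begin{equation}\label{eq:mrf}
f(x)=h^Tx+\sum_{2\le|\alpha|\le r}J_\alpha\prod_{i\in\alpha}x_i,
\end{equation}
where $\alpha$ ranges over subsets of $[n]$. Define $P$, $\F$ and $\F^*$ as before, and let $\|J_{=d}\|_F^2:=\sum_{|\alpha|=d}J_\alpha^2$.

\begin{theorem}\label{thm:mrf}
Let $M:=\sum_{d=2}^r n^{d-2}\|J_{=d}\|_F^2$. There is a constant $C_r$, depending only on $r$, such that $\F-\F^*\le C_r\Psi(M,n)$ for every $h$. If the $h_i$ are independent with densities bounded by $\rho$, then
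\[ \E_h[\F-\F^*]\le C_r\Psi(\rho^2M,\rho n),\qquad \sup_{\beta>0}\E_h[\F_\beta-\F_\beta^*]\le C_r\Psi(\rho^2M,n). \]
\end{theorem}

\subsection{Examples}

\begin{example}[Dense models]\label{ex:dense}
Suppose $|J_{ij}|\le1/n$, and let $h$ be any fixed vector plus independent $N(0,\sigma^2)$ noise. By Theorem~\ref{thm:random}, the expected error at every $\beta$ is $O(\sigma^{-2}\log(1+\sigma^2n))$. This is $O(\log n)$ for constant $\sigma$, and it is $o(n)$ whenever $\sigma\sqrt n\to\infty$.

The noise cannot be dropped. Take $n$ even, $J_{ij}=-1/n$ for $i\neq j$, $h=0$ and $\beta=n/2$. Since $\beta x^TJx\le\frac12\sum_ix_i^2$ and $H(\frac{1+x}2)\le\log2-x^2/2$, we have $\F_\beta^*=n\log2$. The configurations with $\sum_ix_i=0$ give $\F_\beta\ge n/2+\log\binom n{n/2}$. So the error is at least $n/2-\log(n+1)$. The same example shows that Theorem~\ref{thm:ferro} has no analogue for antiferromagnets.
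\end{example}

\begin{example}[Graphs of large degree]
Take a graph of average degree $d\ge2$, with edge weights $\pm1/d$ of arbitrary signs and standard Gaussian fields. Then $\|J\|_F^2=n/d$, and the expected error at every $\beta$ is $O(n\log d/d)$. By Theorem~\ref{thm:ferro}, the same bound holds for the ferromagnet with nonnegative fields on any graph of minimum degree $d$. For $d$-regular graphs, Augeri's bound in either setting is $O(\beta n/\sqrt d)$.
\end{example}

\subsection{Comparison with previous work}

Bounds for general graphs begin with Borgs, Chayes, Lov\'asz, S\'os and Vesztergombi \cite{BCLSV}, and with Basak and Mukherjee \cite{BM}, who identified the condition $\|J\|_F^2=o(n)$. The quantitative bounds in \cite{JKM,JKR,Augeri} were compared with ours in \eqref{eq:crude}. For order $r$ fields, \cite{JKM,JKR} give bounds of order $n^{2/3}M^{1/3}$ (with a logarithm in \cite{JKM}), which is at least $\Psi(M,n)$.

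The closest earlier result is due to Eldan \cite{Eldan}. It bounds the error by $3\log\det(I+|J|\Sigma)$, where $|J|=(J^2)^{1/2}$ and $\Sigma$ is the covariance matrix of $P$. Like Theorem~\ref{thm:main}, it improves when spins freeze. In the setting of Theorem~\ref{thm:random} one has $\E_h\operatorname{tr}\Sigma=O(\rho n)$, and inserting this into Eldan's argument already gives a temperature-free bound, $O((\rho n\|J\|_F)^{2/3})$. For dense models that is $O(n^{2/3})$, against $O(\log n)$ here. Eldan's bound is of first order in small interactions, while ours is of second order up to the logarithm. His bound can be the better one when $J$ has a few very large eigenvalues, and we do not claim to subsume it.

Second order bounds were known under further hypotheses. Deb and Mukherjee \cite{DM} prove an error bound $O(n/d)$ for $d$-regular ferromagnets, with an extra $\log n$ at the critical point, and they also treat nearly regular graphs. They fix the temperature and a uniform field. In zero field, at and below the critical temperature, they assume a spectral gap. Theorem~\ref{thm:ferro} needs none of these hypotheses, and pays a logarithm that is necessary in this generality. Lacker, Mukherjee and Yeung \cite{LMY} obtain second order bounds for strongly log-concave measures. Lee, Deb and Mukherjee \cite{LDM} study random fields under high temperature assumptions.

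\subsection{Outline of the techniques}

We compare $P$ with the random product distribution whose means are $\tanh\ell_i(X)$. This choice goes back to Chatterjee and Dembo \cite{CD} and also appears in \cite{JKR,Austin}. It loses some energy and some entropy. The energy loss is controlled by an inequality for two spins. The entropy loss is the dual total correlation of $P$, whose relevance to mean-field approximation was shown by Austin \cite{Austin}.

To bound the entropy loss, we reveal the spins in a random order, as in Radhakrishnan's proof of Br\'egman's theorem \cite{Rad}. The spins revealed before $i$ form a random sample, from which we estimate $\ell_i(X)$ in the manner of Arora, Karger and Karpinski \cite{AKK}. Two observations produce the weights in $\kappa_i$. Only the deviations $X_j-m_j$ have to be sampled, and a strong field only has to be estimated to within a constant factor. The standard device of taking a median of independent estimates makes larger errors rare enough that just one logarithm is lost.

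For random fields we need to gain two factors of $\rho$. The variances of two spins do not provide them, since strongly coupled spins fluctuate together. The asymmetric weight in $\kappa_i$ does: integrating over $h_j$ controls the deviation of spin $j$, and integrating over $h_i$ then controls the local field at $i$. This is similar in spirit to Minami's estimate for random Schr\"odinger operators \cite{Minami}. For ferromagnets, a percolation estimate shows that few spins of high degree feel a weak field.

\section{Preliminaries}

Logarithms are natural. We write $H(\cdot)$ for Shannon entropy, $H(p)$ for the entropy of a coin with bias $p$, and $X_{-i}$ for the spins other than $i$. Let $\langle z\rangle:=\sqrt{1+z^2}$. This function is $1$-Lipschitz, and $\sech^2z\le\langle z\rangle^{-2}$.

We view $f$ in \eqref{eq:mrf} as a multilinear polynomial on $\R^n$ and put $\ell_i:=\partial_if$, which agrees with the earlier definition for Ising models. We abbreviate $\ell_i(X)$ to $\ell_i$. Given $X_{-i}$, the spin $X_i$ has law $q_{\ell_i}$, where $q_z(x):=e^{zx}/(2\cosh z)$. This law has mean $\tanh\ell_i$ and variance $\sech^2\ell_i$.

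The function $\Psi$ is the perspective of $\log(1+b)$. It is therefore jointly concave and homogeneous of degree one, and hence superadditive. It is nondecreasing in each variable, and
\begin{equation}\label{eq:Psi}
(\log2)\min\{a,b\}\le\Psi(a,b)\le\min\{b,\sqrt{ab}\}\le a^{1/3}b^{2/3}.
\end{equation}
We also use
\[ \psi(x):=\int_0^1\min\{1,x/u\}\,du, \]
which equals $x\log(e/x)$ for $x\le1$ and equals $1$ for $x\geq 1$. It is nondecreasing, and $\psi(cx)\le c\psi(x)$ for $c\ge1$. For $p\in[0,1]$, both $p$ and $H(p)$ are at most $\psi(p)$.

\begin{lemma}\label{lem:psi}
We have $H(X_i)\le\psi(s_i^2)$. Moreover, for all $a_1,\dots,a_n\ge0$,
\[ \sum_i\psi(\min\{a_i,s_i^2\})\le3\,\Psi\Big(\sum_ia_i,\ \cN\Big). \]
\end{lemma}
\begin{proof}
The first claim holds because $(1-|m_i|)/2\le s_i^2$. For the second, let $k=\min\{a_i,s_i^2\}$, which we may assume is positive, and let $u=k^{-1/2}\le s_i/k$. Since $eu^2\le(1+u)^3$,
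\[ \psi(k)\le3k\log(1+u)\le3\Psi(k,s_i)\le3\Psi(a_i,s_i). \]
Now sum over $i$ and use superadditivity.
\end{proof}

The only nonstandard result that we quote is a case of Finner's generalization of H\"older's inequality. It is used only for ferromagnets.

\begin{theorem}[\cite{Finner}]\label{thm:finner}
Let $g_1,\dots,g_n$ be nonnegative functions of finitely many independent random variables. If each variable is an argument of at most two of the $g_i$, then $\E\prod_ig_i\le\prod_i(\E g_i^2)^{1/2}$.
\end{theorem}

\section{Proof of the main structural result}

The first three lemmas hold for every $f$ of the form \eqref{eq:mrf}. The first splits the error into an entropy term and an energy term.

\begin{lemma}\label{lem:split}
Let $U\subseteq[n]$. Put $\xi_i:=X_i-\tanh\ell_i$ for $i\in U$, and $\xi_i:=0$ otherwise. Then
\[ \F-\F^*\le\Big[H(X)-\sum_{i\in U}H(X_i\mid X_{-i})\Big]+\E\big[f(X)-f(X-\xi)\big]. \]
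\end{lemma}
\begin{proof}
Evaluate the objective defining $\F^*$ at $X-\xi\in[-1,1]^n$ and take expectations. This gives $\F^*\ge\E f(X-\xi)+\sum_{i\in U}H(X_i\mid X_{-i})$. Subtract this from $\F=\E f(X)+H(X)$.
\end{proof}

Next we show that an estimate of $\ell_i$ predicts $X_i$ almost as well as $\ell_i$ does, provided that its error is usually small relative to $\langle\ell_i\rangle$.

\begin{lemma}\label{lem:predict}
Let $L$ be a real function of $X_{-i}$ and of randomness independent of $X$. Put $D:=(L-\ell_i)^2/\langle\ell_i\rangle^2$. If $\Pr[D>u]\le w/u$ for all $u>0$, then
\[ H(X_i\mid L)\le H(X_i\mid X_{-i})+9\psi(w). \]
\end{lemma}
\begin{proof}
Let $E$ be the event $D>1/4$, and let $g:=\Pr[E]\le4w$. We reveal whether $E$ occurs. We then predict $X_i$ by a fair coin on $E$, and by $q_L$ on $E^c$. Since entropy is at most cross-entropy,
\[ H(X_i\mid L)\le H(g)+g\log2+\E\Big[\one_{E^c}\log\frac1{q_L(X_i)}\Big]. \]
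The first two terms sum to at most $4(1+\log2)\psi(w)$. The pair $(X_{-i},L)$ determines $E$, and given this pair $X_i$ has law $q_{\ell_i}$. So the last term is at most
\[ H(X_i\mid X_{-i})+\E\big[\one_{E^c}\KL(q_{\ell_i}\|q_L)\big]. \]
On $E^c$, every $z$ between $\ell_i$ and $L$ satisfies $\langle z\rangle\ge\langle\ell_i\rangle/2$. By Taylor's theorem, for some such $z$,
\[ \KL(q_{\ell_i}\|q_L)=\log\frac{\cosh L}{\cosh\ell_i}-(L-\ell_i)\tanh\ell_i=\frac12(L-\ell_i)^2\sech^2z\le2D. \]
Finally, $\E[\one_{E^c}D]\le\int_0^1\Pr[D>u]\,du\le\psi(w)$, and $4(1+\log2)+2<9$.
\end{proof}

The following lemma turns sampling estimates of the local fields into an entropy bound. A \emph{$t$-sample} of a set is a random subset that contains each element independently with probability $t$.

\begin{lemma}\label{lem:entropy}
Suppose that for each $i$, each $t\in(0,1)$ and each $S\subseteq[n]\setminus\{i\}$ we have a function $L_{i,t,S}$ of $x_S$, measurable in $t$. Suppose that when $S$ is a $t$-sample of $[n]\setminus\{i\}$,
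\begin{equation}\label{eq:sampling}
\E_S\big(L_{i,t,S}(x_S)-\ell_i(x)\big)^2\le V_i(x)/t\qquad\text{for all }x\in\{\pm1\}^n,
\end{equation}
where $V_i$ does not depend on $t$. Let $y_i:=\E[V_i(X)/\langle\ell_i\rangle^2]$. Then for every $U\subseteq[n]$,
\[ H(X)-\sum_{i\in U}H(X_i\mid X_{-i})\le94\sum_{i\in U}\psi(y_i)+\sum_{i\notin U}\psi(s_i^2). \]
\end{lemma}
\begin{proof}
Let $\tau_j^a$, for $j\in[n]$ and $a\in\{1,2,3\}$, be uniform on $(0,1)$, independent of each other and of $X$. Put $\tau_j:=\min_a\tau_j^a$ and $S_i^a:=\{j\ne i:\tau_j^a<\tau_i\}$. The variable $\tau_i$ has density at most $3$. Given $\tau_i=t$, the sets $S_i^1,S_i^2,S_i^3$ are independent $t$-samples. Let $L_i$ be the median of the three numbers $L_{i,\tau_i,S_i^a}(X_{S_i^a})$.

Condition on all the $\tau_j^a$, and apply the chain rule to $H(X)$ in increasing order of $\tau_j$. Every element of $S_i^a$ precedes $i$, so $L_i$ is determined by the $\tau_j^a$ and the spins preceding $i$. Hence
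\begin{equation}\label{eq:chain}
H(X)\le\sum_iH(X_i\mid L_i).
\end{equation}

Fix $i$ and $u>0$. Condition on $X$ and on $\tau_i=t$, and put $c:=V_i(X)/(u\langle\ell_i\rangle^2)$. By \eqref{eq:sampling}, each of the three estimates has squared error above $u\langle\ell_i\rangle^2$ with probability at most $c/t$. The median has such an error only if two of them do, which has probability at most $3c^2/t^2$. Integrating over $t$ and $X$ gives
\[ \Pr\big[(L_i-\ell_i)^2>u\langle\ell_i\rangle^2\big]\le\E\int_0^\infty3\min\Big\{1,\frac{3c^2}{t^2}\Big\}\,dt=6\sqrt3\,\E c=\frac{6\sqrt3\,y_i}u. \]
For $i\in U$, bound the term in \eqref{eq:chain} by Lemma~\ref{lem:predict}, noting that $54\sqrt3<94$. For $i\notin U$, bound it by $H(X_i)\le\psi(s_i^2)$.
\end{proof}

We turn to the energy term. The next lemma places no restriction on the size of $J_{ij}$, which matters at low temperature.

\begin{lemma}\label{lem:pair}
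In an Ising model, for $i\ne j$,
\[ \big|\E[(X_i-\tanh\ell_i)(X_j-\tanh\ell_j)]\big|\le8|J_{ij}|\;\E\left[\frac{(X_j-m_j)^2}{1+\lambda_{ij}(X)^2}+\frac{(X_i-m_i)^2}{1+\lambda_{ji}(X)^2}\right]. \]
\end{lemma}
\begin{proof}
Call the two factors on the left $\xi_i$ and $\xi_j$. Condition on all the other spins; expectations and variances below are conditional. The law of $(X_i,X_j)$ has the form $p_{ab}\propto\exp(\theta ab+\alpha a+\gamma b)$ with $\theta=2J_{ij}$. Thus $\ell_i=\alpha+\theta X_j$, and $\lambda_{ij}=\big||\alpha|-|\theta|\big|$ and $\lambda_{ji}=\big||\gamma|-|\theta|\big|$ are constants. It suffices to prove
\begin{equation}\label{eq:pair}
|\E\xi_i\xi_j|\le4|\theta|\big(\Var(X_j)\sech^2\lambda_{ij}+\Var(X_i)\sech^2\lambda_{ji}\big),
\end{equation}
because $\Var(X_j)\le\E(X_j-m_j)^2$ and $\sech^2z\le\langle z\rangle^{-2}$.

Write $\tanh\ell_i=c_0+cX_j$, where $c=\frac12(\tanh(\alpha+\theta)-\tanh(\alpha-\theta))$. Since $\E[\xi_j\mid X_i]=0$,
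\begin{equation}\label{eq:pair-identity}
\E\xi_i\xi_j=-c\,\E[X_j\xi_j]=-c\,\E\Var(X_j\mid X_i).
\end{equation}
If $|\alpha|\ge|\theta|$, then $|c|\le|\theta|\sech^2\lambda_{ij}$ by the mean value theorem, and \eqref{eq:pair} follows. The case $|\gamma|\ge|\theta|$ is symmetric.

Suppose now that $|\alpha|,|\gamma|<|\theta|$. Inequality \eqref{eq:pair} is invariant under negating either spin and under exchanging the two. So we may assume that $\theta>0$, that $p_{++}\ge p_{--}$, and that $p_{+-}\ge p_{-+}$. Since $p_{--}/p_{+-}=e^{2(\theta-\alpha)}>1$, we have
\[ p_{++}\ge p_{--}\ge p_{+-}\ge p_{-+}. \]
Now $|c|\le\theta$ and $\E\Var(X_j\mid X_i)\le\E(X_j-X_i)^2\le8p_{+-}$. By \eqref{eq:pair-identity}, $|\E\xi_i\xi_j|\le8\theta p_{+-}$. Let $p:=p_{+-}+p_{--}$ be the probability that $X_j=-1$. Then $1-p\ge p_{++}\ge1/4$ and $p_{--}\ge p/2$, so
\[ \Var(X_j)=4p(1-p)\ge p,\qquad \sech^2\lambda_{ij}\ge\Var(X_i\mid X_j=-1)=\frac{4p_{+-}p_{--}}{p^2}\ge\frac{2p_{+-}}p. \]
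The product of these is at least $2p_{+-}$, which gives \eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $x$ and a $t$-sample $S$ of $[n]\setminus\{i\}$, define
\begin{equation}\label{eq:z}
z_j:=m_j+\frac{\one_{j\in S}}t(x_j-m_j),\qquad j\ne i.
\end{equation}
The differences $z_j-x_j$ are independent and centered, with variances at most $(x_j-m_j)^2/t$. So $L_{i,t,S}:=\ell_i(z)$ satisfies \eqref{eq:sampling} with $V_i(x)=4\sum_jJ_{ij}^2(x_j-m_j)^2$. Since $\lambda_{ij}\le|\ell_i|$, we get $y_i\le4\kappa_i$.

Take $U:=\{i:\kappa_i\le s_i^2\}$. By Lemma~\ref{lem:entropy}, the entropy term in Lemma~\ref{lem:split} is at most $376\sum_i\psi(k_i)$. For the energy term, expand
\[ f(X)-f(X-\xi)=\sum_i\xi_i\ell_i-\xi^TJ\xi. \]
Each $\xi_i\ell_i$ has mean zero, because $\ell_i$ depends only on $X_{-i}$. By Lemma~\ref{lem:pair},
\[ |\E\,\xi^TJ\xi|\le\sum_{i,j\in U}|J_{ij}|\,|\E\xi_i\xi_j|\le16\sum_{i\in U}\kappa_i\le16\sum_i\psi(k_i). \]
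This proves the first inequality of the theorem. The second is Lemma~\ref{lem:psi}.
\end{proof}

\section{Random external fields}

\begin{lemma}\label{lem:fields}
Let $f$ be as in \eqref{eq:mrf}, with independent fields $h_i$ whose densities are at most $\rho$.
\begin{enumerate}
\item[(a)] $\E_hs_j\le\pi\rho$ for every $j$.
\item[(b)] Let $\phi:\R\times\{\pm1\}^n\to[0,\infty)$ be a fixed function with $\int\phi(y,x)\,dy\le A$ for all $x$. Then for $i\ne j$,
\[ \E_h\E\big[(X_j-m_j)^2\phi(h_i,X)\big]\le4\rho^2A. \]
\end{enumerate}
\end{lemma}
\begin{proof}
When the other fields are fixed, $m_j=\tanh(h_j+c)$ for some constant $c$. So $\int s_j\,dh_j=\int\sech=\pi$, which proves (a). Also $dm_j=(1-m_j^2)\,dh_j$, so for $b=\pm1$,
\begin{equation}\label{eq:one-field}
\int P[X_j=b]\,(b-m_j)^2\,dh_j=\int_{-1}^1\frac{(1+bm)(1-bm)^2}{2(1-m^2)}\,dm=1.
\end{equation}
For (b), we use $P[X_i=a,X_j=b]\le P[X_j=b]$ to obtain
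\[ \E\big[(X_j-m_j)^2\phi(h_i,X)\big]\le\sum_{a,b=\pm1}P[X_j=b]\,(b-m_j)^2\sum_xP[x\mid X_i=a,X_j=b]\,\phi(h_i,x). \]
The conditional probabilities on the right depend on neither $h_i$ nor $h_j$. Bound the joint density of these two fields by $\rho^2$. Integrate first over $h_j$, using \eqref{eq:one-field}, and then over $h_i$. Each of the four terms contributes at most $\rho^2A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The quantity $\lambda_{ij}(x)$ depends on the field only through $h_i$, and
\[ \int\frac{dh_i}{1+\lambda_{ij}(x)^2}\le\int\frac{dh_i}{1+\ell_i(x)^2}+\int\frac{dh_i}{1+\ell_i(x^{\oplus j})^2}=2\pi. \]
So Lemma~\ref{lem:fields} gives
\[ \E_h\cK\le8\pi\rho^2\|J\|_F^2,\qquad\E_h\cN\le\pi\rho n. \]
The first claim follows from Theorem~\ref{thm:main} and Jensen's inequality for $\Psi$.

For the second claim, the fields $\beta h_i$ have densities at most $\rho/\beta$. If $\beta\ge\rho$, the first claim bounds the expected error by $C\Psi(\rho^2\|J\|_F^2,\rho n/\beta)$. If $\beta\le\rho$, Theorem~\ref{thm:main} and \eqref{eq:crude} bound it by $C\Psi(\beta^2\|J\|_F^2,n)$. Both are at most $C\Psi(\rho^2\|J\|_F^2,n)$.
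\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mrf}]
We treat fixed and random fields together. For a fixed field, read $\rho=1$ and omit $\E_h$. The bound that is uniform in $\beta$ follows from these two cases exactly as above.

By Lemma~\ref{lem:split} with $U=\emptyset$, Lemma~\ref{lem:psi} and \eqref{eq:Psi}, we have $\F-\F^*\le H(X)\le3\cN$. Also $\E_h\cN\le\pi\rho n$. In view of \eqref{eq:Psi}, this proves the theorem when $\rho^2M\ge\rho n$. So assume $\rho^2M\le\rho n$, in which case $\rho^2M\le\Psi(\rho^2M,\rho n)/\log2$.

For $|T|\ge2$, let $b_T:=\sum_{\alpha\supseteq T}|J_\alpha|$, and write $b_{ij}$ for $b_{\{i,j\}}$. The mixed derivative $\partial_Tf$ is bounded by $b_T$ on $[-1,1]^n$. Since $\sum_{\alpha\supseteq T}n^{|T|-|\alpha|}\le e$, the Cauchy--Schwarz inequality gives $b_T^2\le e\sum_{\alpha\supseteq T}n^{|\alpha|-|T|}J_\alpha^2$. Hence $\sum_Tn^{|T|-2}b_T^2\le e2^rM$. It follows that the numbers
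\[ B_{ij}:=\sum_{T\ni i,j}(4n)^{|T|-2}b_T^2\ \ge\ b_{ij}^2\qquad(i\neq j) \]
satisfy $\sum_{i\ne j}B_{ij}=O_r(M)$. We apply Lemma~\ref{lem:split} with $U=[n]$.

\emph{The entropy term.} We claim that \eqref{eq:sampling} holds with $V_i(x)=\sum_{j\ne i}B_{ij}(x_j-m_j)^2$. For $t<1/n$, use the constant estimate $\ell_i(m)$. Its squared error is at most
\[ \Big(\sum_{j\ne i}b_{ij}|x_j-m_j|\Big)^2\le nV_i(x)\le V_i(x)/t. \]
For $t\ge1/n$, use $\ell_i(z)$ with $z$ as in \eqref{eq:z}. The terms in the expansion
\[ \ell_i(z)-\ell_i(x)=\sum_{T\ni i,\ |T|\ge2}\partial_Tf(x)\prod_{j\in T\setminus\{i\}}(z_j-x_j) \]
are orthogonal. In each product, bound the variance of one factor by $(x_j-m_j)^2/t$ and the variance of every other factor by $4n$. This proves the claim.

We have $\E_hy_i\le4\pi\rho^2\sum_jB_{ij}$. For random fields this is Lemma~\ref{lem:fields}(b), and for a fixed field it follows from $\E(X_j-m_j)^2\le1$. Apply Lemma~\ref{lem:entropy} to the set $\{i:y_i\le s_i^2\}$, and then Lemma~\ref{lem:psi}. As conditional entropies are nonnegative,
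\[ H(X)-\sum_{i=1}^nH(X_i\mid X_{-i})\le282\,\Psi\Big(\sum_iy_i,\ \cN\Big). \]
By Jensen's inequality, the expectation of the right side is $O_r(\Psi(\rho^2M,\rho n))$.

\emph{The energy term.} Expand $f(X-\xi)$ about $X$. The linear terms have mean zero, so the energy term is at most $\sum_{|T|\ge2}|e_T|$, where $e_T:=\E[\partial_Tf(X)\prod_{i\in T}\xi_i]$. Fix $T$ and some $j\in T$. For a function $g$ on the cube, let $\partial_jg$ be half the difference of its values at $x_j=1$ and $x_j=-1$. Then
\[ |\E[\xi_jg(X)]|=\big|\E[\Var(X_j\mid X_{-j})\,\partial_jg]\big|\le\E\big[(X_j-m_j)^2|\partial_jg|\big]. \]
Take $g=\partial_Tf\prod_{i\in T\setminus\{j\}}\xi_i$. The factor $\partial_Tf$ does not depend on $x_j$, and $|\xi_i|\le2$. Therefore
\[ |e_T|\le2^{r-2}b_T\sum_{i\in T\setminus\{j\}}\E\big[(X_j-m_j)^2\,|\partial_j\tanh\ell_i|\big]. \]
The function $|\partial_j\tanh\ell_i|$ is at most $b_{ij}$, and its integral over $h_i$ is $2|\partial_i\partial_jf|\le2b_{ij}$. So after applying $\E_h$, each expectation on the right is at most $8\rho^2b_{ij}$, for fixed and for random fields alike. Since $\sum_{T\ni i,j}b_T\le2^{r-2}b_{ij}$, we conclude that
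\[ \E_h\sum_T|e_T|=O_r\Big(\rho^2\sum_{i\ne j}b_{ij}^2\Big)=O_r(\rho^2M).\qedhere \]
\end{proof}

\section{Ferromagnetic models}

In this section $J$ and $h$ are as in Theorem~\ref{thm:ferro}. Put $\theta:=2\max_{i,j}J_{ij}$ and $\bar\theta:=\min\{\theta,1\}$, so that $2\sum_jJ_{ij}=\theta d_i$. The all-ones vector $\one$ maximizes $f$. Define
\[ \cE(x):=f(\one)-f(x)=4\sum_{i<j}J_{ij}\one_{x_i\ne x_j}+2\sum_ih_i\one_{x_i=-1},\qquad\varphi(t):=\log\sum_xe^{-t\cE(x)}. \]
The function $\varphi$ is nonnegative, nonincreasing and convex.

\begin{lemma}\label{lem:percolation}
$\varphi(1/2)\le6R/\bar\theta$.
\end{lemma}
\begin{proof}
Let $\omega$ be the random graph on $[n]$ that contains each edge $ij$ independently with probability $p_{ij}:=1-e^{-2J_{ij}}$, and let $c(\omega)$ be its number of components. Dropping the field only increases $\varphi$. Expanding each factor $e^{-2J_{ij}\one_{x_i\ne x_j}}=1-p_{ij}+p_{ij}\one_{x_i=x_j}$, as in Fortuin and Kasteleyn \cite{FK}, gives $\varphi(1/2)\le\log\E\,2^{c(\omega)}$.

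Let $u_i:=1/(1+\deg_\omega i)$. The component of $i$ has at least $1/u_i$ vertices, so $c(\omega)\le\sum_iu_i$. By Theorem~\ref{thm:finner} and the inequality $4^u\le1+3u$ on $[0,1]$,
\[ \log\E\,2^{c(\omega)}\le\frac12\sum_i\log\E\,4^{u_i}\le\frac32\sum_i\E u_i. \]
By concavity, $p_{ij}\ge(1-e^{-\theta})\,2J_{ij}/\theta$. Hence $\mu_i:=\sum_jp_{ij}\ge\bar\theta d_i/2$, and
\[ \E u_i=\int_0^1\prod_j(1-p_{ij}v)\,dv\le\int_0^1e^{-\mu_iv}\,dv\le\frac2{1+\mu_i}\le\frac4{\bar\theta(1+d_i)}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ferro}]
Suppose first that $\theta\ge1$. Since $\F^*\ge f(\one)$, we have $\F-\F^*\le\varphi(1)\le6R$. This suffices, because $R\le n$.

Now let $\theta<1$. By Theorem~\ref{thm:main}, it is enough to prove that $\cK=O(R)$. Convexity and Lemma~\ref{lem:percolation} give
\[ \E\,\cE(X)=-\varphi'(1)\le2\varphi(1/2)\le12R/\theta. \]
Flipping one spin changes $\ell_i$ by at most $2\theta\le2$, so $\langle\ell_i\rangle\le3\langle\lambda_{ij}\rangle$. Also $(X_j-m_j)^2\le4$ and $\sum_jJ_{ij}^2\le\theta^2d_i/4$. Thus
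\[ \kappa_i\le9\,\E\frac{\theta^2d_i}{1+\ell_i^2}. \]
Define
\[ \Delta_i:=h_i+\theta d_i-X_i\ell_i=h_i(1-X_i)+2\sum_jJ_{ij}(1-X_iX_j)\ge0. \]
Then $\sum_i\Delta_i\le2\cE(X)$. For each $i$, either $|\ell_i|\ge\theta d_i/2$ or $\Delta_i\ge\theta d_i/2$. In both cases
\[ \frac{\theta^2d_i}{1+\ell_i^2}\le\frac{\theta^2d_i}{1+\theta^2d_i^2/4}+2\theta\Delta_i\le\frac{4d_i}{4+d_i^2}+2\theta\Delta_i\le\frac5{1+d_i}+2\theta\Delta_i. \]
Summing over $i$ gives $\cK\le9\,(5R+4\theta\,\E\,\cE(X))\le477R$.
\end{proof}

\section{Matching lower bounds}

Both $\F$ and $\F^*$ are additive over disjoint unions, a fact also used for the lower bound in \cite{JKM}. Our building blocks are critical Curie--Weiss models, with and without random fields. Their anomalous fluctuations are classical \cite{EN,AP}; we prove the estimates that we need.

\begin{lemma}\label{lem:cw}
Consider $k$ spins with fields $g_i$ and with $2J_{ij}=a>0$ for all $i\ne j$. Let $G(y):=-y^2/(2a)+\sum_i\log(2\cosh(g_i+y))$. Then
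\[ \F-\F^*\ge-\frac{ak}2+\log\int e^{G(y)-\max G}\frac{dy}{\sqrt{2\pi a}}. \]
\end{lemma}
\begin{proof}
On the cube, $x^TJx=\frac a2(\sum_ix_i)^2-\frac{ak}2$. A Gaussian integral then gives $Z=e^{-ak/2}\int e^{G(y)}\,dy/\sqrt{2\pi a}$. On $[-1,1]^k$,
\[ x^TJx\le\frac a2\Big(\sum_ix_i\Big)^2=\max_y\Big(y\sum_ix_i-\frac{y^2}{2a}\Big). \]
Maximizing over $x$ first shows that $\F^*\le\max G$.
\end{proof}

\begin{lemma}\label{lem:block}
There is an absolute constant $N_0\ge2$ with the following property. Let $0<\rho\le1$, and let $b$ be an integer with $N:=\rho b\ge N_0$. Then there is a model on $b$ spins, with $\|J\|_F\le1/\rho$ and i.i.d.\ fields of density at most $\rho$, for which $\E_h[\F-\F^*]\ge\frac1{20}\log N$.
\end{lemma}
\begin{proof}
Let $\zeta,\zeta_1,\dots,\zeta_b$ be independent and uniform on $[-\frac12,\frac12]$, and let $u(z):=\E\tanh(\zeta+z)$. Then
\[ u'(z)=\frac{2\sinh1}{\cosh2z+\cosh1},\qquad\chi:=u'(0)=2\tanh\tfrac12>\tfrac12. \]
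So $v(z):=\chi z-u(z)$ is odd and strictly increasing, and $v'(z)=\Theta(z^2)$ near $0$.

Take $2J_{ij}=a:=1/(\chi N)$ for all $i\neq j$. Then $\|J\|_F\le ab/2\le1/\rho$. Call each vertex \emph{active} with probability $\rho$, independently of everything else. Give it the field $\zeta_i-a(b-N)$ if it is active, and $B+\zeta_i/\rho$ if it is not. For large $B$ these two ranges are disjoint, so the density is at most $\rho$.

Let $B\to\infty$. After subtracting the sum of the inactive fields, $\F$ and $\F^*$ converge to their values with the inactive spins fixed at $+1$. (For $\F^*$ this follows from compactness of $[-1,1]^b$.) If $k$ vertices are active, the limiting model is that of Lemma~\ref{lem:cw} with $g_i=\zeta_i+a(N-k)$. By bounded convergence, it suffices to show that the expected error of the limiting model is at least $\frac1{12}\log N-O(1)$.

Regard $G$ as a function of $z=y+a(N-k)$. Then
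\[ G'(z)=-Nv(z)+\eta(z),\qquad\eta(z):=\int_{-1/2}^{1/2}(\tanh(w+z)-1)\,dW(w), \]
where $W(w):=\#\{i\text{ active}:\zeta_i\le w\}-N(w+\frac12)$. Each $W(w)$ is a centered binomial variable with variance at most $N$. So $\Xi:=|W(\frac12)|+\int_{-1/2}^{1/2}|W(w)|\,dw$ has mean at most $2\sqrt N$, and $\Xi\le4\sqrt N$ with probability at least $1/2$.

On this event $|k-N|\le4\sqrt N$, so $ak=O(1)$. Integration by parts gives $|\eta(z)|,|\eta'(z)|\le2\Xi\le8\sqrt N$ for all $z$. A maximizer $z^*$ of $G$ therefore has $|v(z^*)|\le8/\sqrt N$, which forces $z^*=O(N^{-1/6})$. For $|z-z^*|\le N^{-1/3}$ we then have $|G''(z)|\le Nv'(z)+8\sqrt N=O(N^{2/3})$, and hence $G(z)\ge\max G-O(1)$. By Lemma~\ref{lem:cw}, the error on this event is at least
\[ \log(N^{-1/3}/\sqrt a)-O(1)=\tfrac16\log N-O(1). \]
Off this event the error is nonnegative, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
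For (a), take $C_0\ge2N_0$, and set
\[ q:=\big\lfloor\min\{\rho^2F^2,\ \rho n/(2N_0)\}\big\rfloor\ge1,\qquad b:=\lfloor n/q\rfloor. \]
Then $N=\rho b\ge\rho n/(2q)\ge N_0$. Take $q$ independent copies of the model in Lemma~\ref{lem:block}. Leave the remaining vertices isolated, with fields of the same law. Then $\|J\|_F^2\le q/\rho^2\le F^2$, and
\[ \E_h[\F-\F^*]\ge\frac q{20}\log N\ge\frac q{60}\log(1+2N)\ge\frac1{60}\Psi(q,\rho n). \]
Either $q\ge\rho^2F^2/2$ or $q\ge\rho n/(4N_0)$. In the first case, $\Psi(q,\rho n)\ge\frac12\Psi(\rho^2F^2,\rho n)$. In the second, \eqref{eq:Psi} gives $\Psi(q,\rho n)=\Omega(\rho n)$ and $\rho n\ge\Psi(\rho^2F^2,\rho n)$.

For (b), apply Lemma~\ref{lem:cw} to each clique with $a=1/k$ and $g_i=0$. Since $y^2/2-y^4/12\le\log\cosh y\le y^2/2$, we have $G(y)-\max G\ge-ky^4/12$. So each of the $n/k$ cliques contributes at least $\frac14\log k-O(1)$ to the error. On the other hand, $R=n/k$, so $R\log(1+n/R)=(n/k)\log(1+k)$.
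\end{proof}

\end{document}
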